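# Non-negative Matrix Factorization under Large Adversarial Noise, without a Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Liang and Risteski showed that $n$ linearly independent features can be recovered from noisy combinations with independent non-negative weights. Their algorithm needs a warm start, and it tolerates adversarial noise of normalized size $O(1/n)$ per entry. We remove the warm start and raise the tolerance to order $n^{-\gamma}$, in polynomial time for every fixed $\gamma>0$. When the sparsity is linear in $n$, the tolerance becomes a constant, compared with $O(1/n^2)$ before. The error is linear in the noise, and the features are still only required to be linearly independent. A statistical query lower bound shows that the exponent $O(1/\gamma)$ of the running time has the right order. The algorithm maximizes a high-order cumulant over decoders of bounded $\ell_1$ norm, using a sum-of-squares relaxation.

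## 1 Introduction

Non-negative matrix factorization (NMF) seeks a few features whose non-negative combinations explain the data. We study it in the generative model of Li, Liang and Risteski [LLR16], in which each data point is
$$y=\mathbf A^*x+\nu .$$
The columns of $\mathbf A^*\in\mathbb R^{m\times n}$ are the features, the weights $x_j\in[0,1]$ are independent, and an adversary chooses $\nu$ subject to $\|\nu\|_\infty\le C_\nu$.

The natural measure of the noise is $\rho=C_\nu\|(\mathbf A^*)^\dagger\|_\infty$, which bounds the error in each weight when $y$ is decoded with the best left inverse of $\mathbf A^*$. At $\rho=1$ the adversary may be able to erase the signal. The main theorem of [LLR16] needs $\rho=O(1/n)$, together with an initial matrix that already approximates every feature. This paper shows that neither requirement is necessary.

**Overview of main results.** As in [LLR16], the output has the form $\mathbf A^*(\mathbf\Sigma+\mathbf E)+\mathbf N$. The diagonal matrix $\mathbf\Sigma$ rescales the features, the off-diagonal matrix $\mathbf E$ mixes them, and $\mathbf N$ is an additive error. For binary weights with $s\ge1$ active features on average, the guarantees compare as follows.

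| | [LLR16] | This paper |
|---|---|---|
| Warm start | required | not required |
| Noise | $\rho\lesssim 1/(sn)$ and $C_\nu\lesssim 1/m$ | $\rho\lesssim(s/n)^\gamma$, any fixed $\gamma>0$ |
| $\Vert\mathbf E\Vert_1$ | $O(sn\rho+mC_\nu)$ | $O(\sqrt s\,\rho)$ |
| $\mathbf N$ | $O(sn\rho+mC_\nu)$ per column in $\ell_1$ | $O(C_\nu)$ per entry |

The result extends to general weight distributions, with no assumption that their second moments are balanced. We also show that statistical query algorithms cannot tolerate $\rho=n^{-o(1)}$ with polynomial resources.

**Technical contribution.** Noise of this size can dominate the covariance of the data, so we never whiten the data or estimate the span of the features. We search for rows of $(\mathbf A^*)^\dagger$ inside an $\ell_1$ ball, where the effect of the noise is bounded on every sample. Raising the decoded values to a power suppresses the noise and turns the true decoders into almost orthonormal vectors indexed by the samples. We round the relaxation in that space.

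**Organization.** Sections 2–4 give the related work, the model and the algorithm. Section 5 explains the binary case, and Section 6 states the general theorems. The appendix contains all proofs.

## 2 Related work

**Non-negative matrix factorization.** The closest result is [LLR16], from which we take the model, the form of the guarantee and the use of differences of samples. Li and Liang [LL17] allow strongly correlated weights, which we do not. They keep the warm start, and their error grows with the condition number of $\mathbf A^*$. Other guarantees assume separability or related structure [AGKM12, GZ15, BGKP16], or many nearly pure samples with spectrally bounded noise [BK20].

**ICA.** Independent component analysis needs no initialization when the noise is absent or Gaussian [FJK96, AGMS12, GVX14]. Maximizing a cumulant and then deflating is classical [DL95], and our update is one step of a higher-order form of the iteration in [HO97]. The robust algorithms of [KS17, JKV23] allow a small fraction of outliers, whereas here every sample is corrupted.

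**Sum-of-squares algorithms.** Barak, Kelner and Steurer [BKS15] brought this method to dictionary learning. Ma, Shi and Steurer [MSS16] introduced rounding by Gaussian contraction, including its use under a polynomial map. Lemma 9 adapts their argument. It replaces their entropy constraint by a spectral truncation, a device also used in [SS17]. These works tolerate moment errors that are small in a spectral sense, which our noise model does not ensure.

**Entrywise perturbations.** Norm constraints in convex programs are known to protect PCA against entrywise perturbations [ACV20, dKNS20], and [dKNS20] shows that this protection has a computational price. Our lower bound is a reduction from non-Gaussian component analysis [DKS18, DKRS23].

## 3 Problem definition and assumptions

For a matrix $\mathbf M$, let $\mathbf M_i$ be its $i$-th column. Let $\|\mathbf M\|_1$, $\|\mathbf M\|_\infty$ and $\|\mathbf M\|_{\max}$ be its largest absolute column sum, row sum and entry. The weights of different samples are i.i.d. We assume:

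- **(A1)** $\mathbf A^*$ has a left inverse with $\|(\mathbf A^*)^\dagger\|_\infty\le\kappa$.
- **(A2)** The $x_j\in[0,1]$ are independent, with $\mathbb E x_j\le C_1/n$ and $\mathbb E x_j^2\ge c_2/n>0$.

There are two noise models.

- **(N1)** Adversarial: $\|\nu\|_\infty\le C_\nu$. The adversary may see all samples before choosing the noise.
- **(N2)** Unbiased: in addition, the pairs $(x,\nu)$ are i.i.d. and $\mathbb E[\nu\mid x]=0$.

Throughout,
$$p=c_2/n,\qquad \mu=C_1/c_2\ge1,\qquad \rho=\kappa C_\nu .$$

**Remarks.** Assumption (A1) is linear independence, with a name for the norm. Compared with [LLR16], we omit the warm start and the upper bound on $\mathbb E x_j^2$. The algorithm is given $n,C_1,c_2,\kappa$ and $C_\nu$. We work with real arithmetic, and treat semidefinite programming and eigendecomposition as exact polynomial-time primitives.

## 4 Main algorithm

Fix an odd integer $k\ge1$, an accuracy $\varepsilon\in(0,1)$ and a small constant $G=G(k)$. Set
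$$q=2k,\qquad \tau=\Big(\frac{p}{(2\mu)^{q-2}}\Big)^{1/q},\qquad R=4(2\mu)^q,\qquad \eta=(8R)^{-1/2}.$$

Given $N$ samples, let $\hat{\mathbb E}$ be the average over all $N^2$ ordered pairs $(y,y')$, and put $Y=y-y'$. Cumulants under $\hat{\mathbb E}$ are written $\widehat{\mathrm{cum}}$. Functions of a pair form a Euclidean space with $\langle f,h\rangle=\hat{\mathbb E}[fh]$, and we write them in an orthonormal basis.

For an unknown decoder $w\in\mathbb R^m$, define
$$Z=w^\top Y,\qquad f=Z^k,\qquad \Psi=\widehat{\mathrm{cum}}_{2q}(Z).$$
The *base constraints* on $w$ and an auxiliary vector $t\in\mathbb R^m$ are
$$-t_a\le w_a\le t_a,\qquad \sum_a t_a\le\kappa/\tau,\qquad \hat{\mathbb E}Z^{2l}\le1\quad(1\le l\le k).$$

Let $D$ be a sufficiently large absolute constant times $k$. A *pseudo-expectation* for constraints $\{g\ge0\}$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ with two properties. First, $\tilde{\mathbb E}1=1$. Second, $\tilde{\mathbb E}[Q^2g_1\cdots g_l]\ge0$ for every polynomial $Q$ and all constraints $g_1,\dots,g_l$ ($l\ge0$) within the degree bound. Optimizing over pseudo-expectations is a semidefinite program of size $m^{O(k)}$.

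**Algorithm 1 (Extraction).** Draw $N$ samples, with $N$ as in Lemma 6, and let $\mathcal C$ be the base constraints. Repeat $n$ times:

1. **(Relax)** Find a pseudo-expectation for $\mathcal C$ that maximizes $\tilde{\mathbb E}\Psi$.
2. **(Round)** For each eigenvalue of $\tilde{\mathbb E}ff^\top$, let $\mathbf P$ project onto the eigenspaces at or below it, and put $g=\mathbf Pf$. Draw $N^{O(1)}\log(2n/\delta)$ standard Gaussian matrices $\mathbf\Gamma$. For each, list a top unit eigenvector $h$ of $\tilde{\mathbb E}[(g^\top\mathbf\Gamma g)\,gg^\top]$.
3. **(Localize)** For each listed $h$, maximize $\tilde{\mathbb E}\Psi$ subject to $\mathcal C$ and $\langle f,h\rangle\ge0.98$. Keep the feasible solution of largest value, and put $\bar w=\tilde{\mathbb E}w$ and $\bar f=\tilde{\mathbb E}f$.
4. **(Orient)** Let $z=\bar w^\top(y-\hat{\mathbb E}y)$, with positive and negative parts $z_+$ and $z_-$. If $\hat{\mathbb E}z_+^q<\hat{\mathbb E}z_-^q$, negate $\bar w$.
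5. **(Update)** With $Z=\bar w^\top Y$ repeated $2q+1$ times in the numerator, output the column
$$\frac{\widehat{\mathrm{cum}}(Y,Z,\dots,Z)}{\tau\,\widehat{\mathrm{cum}}_{2q+2}(Z)} .$$
6. **(Deflate)** Add $\langle f,\bar f\rangle^2\le\eta^2$ to $\mathcal C$.

## 5 Results for a simplified case

Suppose that each $x_j$ equals $1$ with probability $s/n$ and $0$ otherwise. Then $\mu=1$ and $p=s/n$.

**Theorem 1 (Simplified case).** *For every $\gamma\in(0,1]$ there are $G,K>0$ with the following property. Assume (A1), (N1), $1\le s\le Gn$ and $\rho\le G(s/n)^\gamma$. In time $Km^{O(1/\gamma)}\mathrm{poly}(1/\varepsilon,\log(2/\delta))$ and with probability $1-\delta$, Algorithm 1 outputs $\mathbf A^*(\mathbf\Sigma+\mathbf E)+\mathbf N$, up to the order of the columns, where*
$$\mathbf\Sigma\succeq0.9\,\mathbf I,\qquad \|\mathbf E\|_1\le K\sqrt s\,\rho+\varepsilon,\qquad \|\mathbf N\|_{\max}\le KC_\nu .$$

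This is Theorem 2 below, with $k$ the least odd integer that is at least $1/\gamma$.

**Remarks.** Adding to one feature any vector with entries at most $C_\nu$ changes the data by admissible noise. So an error of order $C_\nu$ per entry, and hence $mC_\nu$ in $\ell_1$, is unavoidable in general.

As an example, let $s$ be constant and let the features be uniform distributions on disjoint sets of size $m/n$. The theorem of [LLR16] allows $\|\nu\|_1$ comparable to the signal. Theorem 1 allows it to be larger by a factor of order $n^{1-\gamma}$. The entrywise error is then an $O(n^{-\gamma})$ fraction of a nonzero entry of $\mathbf A^*$.

### 5.1 Analysis: intuition

Take $\mathbf A^*=\mathbf I$ and $\nu=\pm\rho(1,\dots,1)$. The noise covariance has norm $n\rho^2$, while the signal covariance has norm about $p$. A perturbation argument for whitening therefore stops at $\rho\approx\sqrt{p/n}$, which is about $1/n$ for constant $s$.

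A true decoder returns $x_i\pm\rho$. This value is near $1$ on a $p$ fraction of the samples and at most $\rho$ elsewhere. Its $k$-th power has squared norm about $p$ on the first set and at most $\rho^{2k}$ on the second. Once $\rho^{2k}\ll p$, the vectors $f$ of the $n$ true decoders are therefore almost orthogonal.

The $\ell_1$ constraint gives the same noise bound for every competing decoder. So the adversary cannot create a false maximizer of $\Psi$.

### 5.2 Analysis: proof sketch

**One round.** Let $u$ be the coefficient vector of $Z$ on the normalized weights. The constraints imply $\sum_ju_j^q\lesssim1$ (Lemma 7), and $\Psi$ is approximately a positive combination of the $u_j^{2q}$ (Lemma 8). A near-optimal solution thus behaves like a mixture of true decoders. Rounding finds one of them to constant accuracy (Lemma 9), and localizing makes its error vanish with the noise (Lemma 10).

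**From decoders to features.** The update raises the unwanted coefficients $u_j$ to the power $2q+1$, which leaves an error linear in $\rho$ (Lemma 11). The deflation constraints have a fixed slack, so errors do not accumulate across rounds.

## 6 More general results

**General weight distributions.**

**Theorem 2 (Adversarial noise).** *For every odd $k$ there are $G,K>0$ with the following property. Assume (A1), (A2), (N1) and*
$$\mu^2p\le G,\qquad \rho\le G\,p^{1/k}\mu^{-3k}.$$
*For all $\varepsilon,\delta\in(0,1)$, Algorithm 1 uses $K(m/p)^{O(k)}\mathrm{poly}(1/\varepsilon,\log(2/\delta))$ time and samples. With probability $1-\delta$ its output, up to the order of the columns, is $\mathbf A^*(\mathbf\Sigma+\mathbf E)+\mathbf N$, where $\mathbf\Sigma\succeq0.9\,\mathbf I$ is diagonal, $\mathbf E$ is off-diagonal, and*
$$\|\mathbf E\|_1\le K\mu^2\sqrt{1+C_1}\,\rho+\varepsilon,\qquad \max_i\|\mathbf E_i\|_2\le K\mu^2\rho+\varepsilon,\qquad \|\mathbf N\|_{\max}\le K\mu C_\nu .$$

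For comparison, the general theorem of [LLR16] assumes a warm start, second moments within a factor of $2$, and
$$\mu^3p\le\mathcal G,\qquad \rho\le\frac{\mathcal Gc\,p}{\mu^3C_1^2},\qquad C_\nu\le\frac{\mathcal Gc}{\mu^2m}$$
for a small constant $\mathcal G$ and some $c\le1$. It concludes that $\|\mathbf E\|_1\le\varepsilon+c/2$ and $\|\mathbf N\|_1\le c/2$.

Whenever $C_1\ge1$, the case $k=1$ of Theorem 2 already gives this conclusion from the three displayed inequalities alone, with $\|\mathbf E\|_1\le\varepsilon+c/(2n)$. Larger $k$ gives the larger noise tolerance. The proof uses only moments of $x$ of degree at most $4k+2$, so $(4k+2)$-wise independence is enough.

**Theorem 3 (Unbiased noise).** *If (N2) also holds in Theorem 2, then $\|\mathbf N\|_{\max}\le(K\mu^2\rho+\varepsilon)C_\nu$.*

The unbiased theorem of [LLR16] requires $\rho=O(n^{-1/2})$. We do not subsume it in every parameter regime, partly because our bound on $\mathbf E$ remains linear in $\rho$.

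**The dependence on $k$.** A statistical query (SQ) algorithm with tolerance $t$ sees the data only by asking for $\mathbb E\phi(y)$, for functions $\phi:\mathbb R^m\to[-1,1]$. Each answer may be wrong by $t$.

**Theorem 4 (Lower bound).** *Fix an odd $k\ge11$. For infinitely many $n$ there is a family of instances of (A1), (A2), (N1) with*
$$m\le2n,\qquad c_2=\Theta(\sqrt n),\qquad \mu=4,\qquad \kappa=2,\qquad C_\nu=n^{-1/k}$$
*for which the following holds. Suppose an SQ algorithm with tolerance $n^{-k/1000}$ achieves*
$$\mathbf\Sigma\succeq0.9\,\mathbf I,\qquad \|\mathbf E\|_1\le\sqrt{C_1},\qquad \|\mathbf N\|_{\max}\le0.1$$
*with probability at least $1/2$ on every instance. Then it makes $2^{n^{\Omega(1)}}$ queries.*

Theorem 2 solves these instances in time $n^{O(k)}$, with smaller errors. Theorem 4 says that an SQ algorithm needs tolerance $n^{-\Omega(k)}$ or exponentially many queries.

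## 7 Conclusion

In the model of [LLR16], polynomial-time recovery needs no initialization, and for bounded $\mu$ it survives adversarial noise $n^{-\gamma}$ for every fixed $\gamma>0$. The exponent in our running time is very large, so the algorithm is not a practical substitute for alternating updates. The lower bound concerns SQ algorithms at sparsity $\sqrt n$. It does not rule out constant noise when the sparsity is constant or a warm start is available.

## A Preliminary

Assume the hypotheses of Theorem 2. The letter $K$ denotes constants that depend only on $k$ and may change from line to line. In error bounds they do not depend on $G$, which is chosen last. Put
$$\bar\rho=\rho+\varepsilon Gp^{1/k}\mu^{-3k}/n,\qquad r=2\bar\rho/\tau .$$
The hypotheses and the definition of $\tau$ give
$$\sqrt p\le\tau\le1,\qquad r\le16G\tau\mu^{-q},\qquad \mu^2\bar\rho\le2G. \tag{1}$$

For a pair of samples let $\tilde x=x-x'$ and $\tilde\nu=\nu-\nu'$. Under $\mathbb E$ the two samples are independent. Define
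$$\sigma_j=(\mathbb E\tilde x_j^q)^{1/q},\qquad X_j=\tilde x_j/\sigma_j,\qquad \theta_j=\mathrm{cum}_{2q}(X_j).$$
The $X_j$ are independent and symmetric. For a decoder $w$, put $u_j=\sigma_jw^\top\mathbf A^*_j$. Then
$$Z=Z_0+e,\qquad Z_0=u^\top X,\qquad e=w^\top\tilde\nu .$$

**Lemma 5 (Weights).** *We have $\tau\le\sigma_j\le1$, $\mathbb EX_j^2\ge p$ and $(2\mu\tau)^{-q}\le\mathbb EX_j^{2q}\le\tau^{-q}$. For $l\in\{2q,2q+2\}$,*
$$\tfrac12\mathbb EX_j^l\le\mathrm{cum}_l(X_j)\le2\,\mathbb EX_j^l .$$
*In particular, $1\le\theta_j\le R\theta_i$ for all $i,j$.*

*Proof.* Let $m_t=\mathbb E|\tilde x_j|^t$. Then $m_1\le2\mu p$ and $m_2\ge2(p-\mu^2p^2)\ge p$. Since $\log m_t$ is convex,
$$m_q\ge m_2(m_2/m_1)^{q-2}\ge\tau^q,$$
and $m_{2t}/m_t^2$ is non-decreasing in $t$. Hence
$$\mathbb EX_j^{2q}\ge \frac{m_4}{m_2^2}\ge \frac{m_2}{m_1^2}\ge\frac1{4\mu^2p}=(2\mu\tau)^{-q}.$$
The upper bound follows from $|X_j|\le1/\tau$ and $\mathbb EX_j^q=1$.

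The difference $\mathrm{cum}_l(\tilde x_j)-m_l$ is a fixed combination of products of at least two even moments, of total order $l$. By log-convexity each product is at most
$$m_2m_{l-2}\le m_l\,m_2^2/m_4\le4Gm_l .$$
This gives the cumulant bounds for small $G$. ∎

**Lemma 6 (Sampling).** *Let $\zeta=r(p/3n)^{2q+4}$ and $N=\lceil Kp^{-2q-2}\zeta^{-2}\log(2m/\delta)\rceil$. With probability $1-\delta/2$, for all $j$ and all monomials $X^\alpha$ of degree at most $2q+2$,*
$$|\hat{\mathbb E}X^\alpha-\mathbb EX^\alpha|\le\zeta,\qquad \hat{\mathbb E}x_j\le2\mu p .$$
*Under (N2), also $\|\hat{\mathbb E}[\tilde\nu X^\alpha]\|_\infty\le\zeta C_\nu$.*

*Proof.* We have $|X^\alpha|\le p^{-q-1}$. Changing one sample moves its average by at most $4p^{-q-1}/N$, and the diagonal pairs cause a bias of at most $p^{-q-1}/N$. Apply McDiarmid's inequality and a union bound. The other averages are treated in the same way. ∎

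We condition on this event from now on. Expanding multilinearly gives the following consequence.

> **(S)** Take at most $2q+2$ linear forms in $X$ with coefficients bounded by $3/\sqrt p$. Their empirical and true joint moments differ by at most $Krp^2/n^2$, and so do their joint cumulants.

Since $k$ is odd, the $X_j^k$ are orthonormal under $\mathbb E$. Their empirical Gram matrix is therefore within $n\zeta$ of $\mathbf I$ in operator norm. Multiplying by its inverse square root gives $\chi_1,\dots,\chi_n$, orthonormal under $\hat{\mathbb E}$, with $\|\chi_j-X_j^k\|\le n\zeta$.

**Sum-of-squares rules.** For polynomials, write $P\preceq Q$ if $Q-P$ is a sum of squares multiplied by products of constraints, all within degree $D$. This implies $\tilde{\mathbb E}P\le\tilde{\mathbb E}Q$. Write $|P|\preceq Q$ for $\pm P\preceq Q$. We use three standard rules.

- Non-negative univariate polynomials, binary forms and quadratic forms are sums of squares. In particular, pseudo-expectations satisfy Cauchy–Schwarz, and Jensen's inequality for even powers.
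- If $|P|\preceq P'$ and $|Q|\preceq Q'$, then $|PQ|\preceq P'Q'$.
- If $P^2\preceq c^2$ for a constant $c>0$, then $|P|\preceq c$.

Each derivation below multiplies either a bounded number of certificates of degree $O(k)$, or certificates of degrees $O(l_1),O(l_2),\dots$ with $\sum l_i\le2q+2$. So degree $D=O(k)$ suffices.

## B Proofs for the main algorithm

### B.1 Analysis of the relaxation

Define the polynomials
$$a_j=\langle f,\chi_j\rangle,\qquad b_j=\mathbb E[Z_0^kX_j^k].$$

**Lemma 7 (Decoding).** *The base constraints imply $|e|\preceq r$ on every pair, $|u_j|\preceq3/\sqrt p$, and $\|f-Z_0^k\|^2\preceq Kr^2$. They also imply*
$$\|a\|^2\preceq1,\qquad \|a-b\|^2\preceq Kr^2,\qquad (b_j-u_j^k)^2\preceq b_j^2-u_j^q,\qquad \sum_ju_j^q\preceq\|b\|^2\preceq1+Kr. \tag{2}$$

*Proof.* The bound on $e$ is a linear consequence of the constraints on $t$, because $\|\tilde\nu\|_\infty\le2C_\nu$. Hence $\hat{\mathbb E}Z_0^2\preceq2+2r^2\le4$. The least eigenvalue of $\hat{\mathbb E}XX^\top$ is at least $p/2$, so $\|u\|^2\preceq8/p$. By the product rule, (S) then holds for $Z_0$ in the sense of $\preceq$.

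On each pair, $(Z^k-Z_0^k)^2\preceq Ke^2(Z^{2k-2}+e^{2k-2})$. Averaging gives $\|f-Z_0^k\|^2\preceq Kr^2$. Bessel's inequality gives $\|a\|^2\preceq\|f\|^2\preceq1$. Next,
$$a_j-b_j=\langle f-Z_0^k,\chi_j\rangle+\langle Z_0^k,\chi_j-X_j^k\rangle+(\hat{\mathbb E}-\mathbb E)[Z_0^kX_j^k].$$
For each of the three terms, the sum of squares over $j$ is $\preceq Kr^2$. This follows from Bessel, Cauchy–Schwarz and (S), respectively. Consequently
$$\|b\|^2\preceq(1+r)\|a\|^2+(1+1/r)\|a-b\|^2\preceq1+Kr .$$

Finally, independence and symmetry give
$$b_j=\sum_{l\text{ even}}\binom kl u_j^{k-l}\,\mathbb EX_j^{2k-l}\;\mathbb E\Big(\sum_{i\ne j}u_iX_i\Big)^l=u_j^k+u_jS_j,$$
where $S_j$ is a non-negative combination of squared monomials. Thus $b_j^2-u_j^q-(b_j-u_j^k)^2=2u_j^{k+1}S_j$ is a sum of squares. ∎

**Lemma 8 (Objective).** *For any pseudo-expectation satisfying the base constraints, let $T=\sum_j\theta_j\tilde{\mathbb E}u_j^{2q}$. Then $|\tilde{\mathbb E}\Psi-T|\le Kr(T+1)$.*

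*Proof.* Let $M_l=\hat{\mathbb E}Z^l$ and $M_l^0=\hat{\mathbb E}Z_0^l$. Odd moments vanish, since swapping a pair negates $Z$ and $Z_0$. For even $l\le2q$, expand $(Z-e)^l$ and use $|Z^j|\preceq1+Z^l$ for $j\le l$. This gives
$$|M_l-M_l^0|\preceq Kr(1+M_l). \tag{3}$$

The difference $\Psi-M_{2q}$ is a fixed combination of products of lower even moments, of total order $2q$. In each product, at most one factor has order above $q$. The other factors satisfy $0\preceq M_l\preceq1$. For $l<2q$ and any $\lambda>0$, a univariate inequality gives $M_l\preceq\lambda M_{2q}+K_\lambda$. Taking $\lambda$ small yields $M_{2q}\preceq2\Psi+K$.

Now replace the factors $M_l$ by $M_l^0$, one at a time. By (3),
$$|\Psi-\widehat{\mathrm{cum}}_{2q}(Z_0)|\preceq Kr(1+M_{2q}).$$
By (S) and additivity of cumulants, $|\widehat{\mathrm{cum}}_{2q}(Z_0)-\sum_j\theta_ju_j^{2q}|\preceq Kr$. Hence $|\tilde{\mathbb E}\Psi-T|\le Kr(2\tilde{\mathbb E}\Psi+K)$. Rearranging proves the lemma, since $r$ is small. ∎

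### B.2 Analysis of one round

**Lemma 9 (Rounding).** *Let $\gamma_0=1/1200$. Suppose a unit vector $\chi$ satisfies*
$$\lambda:=\tilde{\mathbb E}\langle f,\chi\rangle^2>0,\qquad \tilde{\mathbb E}\langle f,\chi\rangle^4\ge(1-\gamma_0)\lambda .$$
*With probability $1-\delta/(2n)$, Step 2 lists an $h$ with $|\langle h,\chi\rangle|\ge0.99$.*

*Proof.* Let $\mathbf P$ project onto the eigenspaces of $\tilde{\mathbb E}ff^\top$ with eigenvalue at most $\lambda'=\lambda/\gamma_0^2$. Markov's inequality gives $\|\chi-\mathbf P\chi\|\le\gamma_0$. In particular $\mathbf P\ne0$, so Step 2 tries it. Put $\mathbf M(\mathbf\Gamma)=\tilde{\mathbb E}[(g^\top\mathbf\Gamma g)gg^\top]$.

*The signal.* Let $\alpha=\langle f,\chi\rangle$ and $\beta=\langle g,\chi\rangle$. We have $|\alpha|\preceq1$ and $|\alpha-\beta|\preceq\gamma_0$, so
$$\beta^4\succeq\alpha^4+4\alpha^3(\beta-\alpha)\succeq\alpha^4-4\gamma_0\alpha^2 .$$
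The matrix $\mathbf M_0=\mathbf M(\chi\chi^\top)$ is positive semidefinite, and it satisfies
$$\operatorname{tr}\mathbf M_0\le\tilde{\mathbb E}\beta^2\le\lambda,\qquad \chi^\top\mathbf M_0\chi=\tilde{\mathbb E}\beta^4\ge(1-5\gamma_0)\lambda .$$

*The fluctuation.* For a unit 3-tensor $T$ with fibers $T_{ab}$,
$$\langle T,g^{\otimes3}\rangle^2\preceq\|g\|^4\sum_{a,b}\langle T_{ab},g\rangle^2\preceq\sum_{a,b}\langle T_{ab},g\rangle^2 .$$
The pseudo-expectation of the right side is at most $\lambda'$. Cauchy–Schwarz then gives $\|\tilde{\mathbb E}\langle g,v\rangle g^{\otimes3}\|\le\lambda'$ for every unit $v$. Equivalently, $\|\sum_{a,b}\mathbf M(e_ae_b^\top)^2\|\le\lambda'^2$.

A Gaussian series with symmetric $d\times d$ coefficients $\mathbf M_i$ has expected norm at most $(2\|\sum\mathbf M_i^2\|\ln 2d)^{1/2}$ [Tro15, Theorem 4.1.1]. So
$$\mathbb E\|\mathbf M(\mathbf\Gamma)\|\le B:=\lambda'\sqrt{2\ln(2N^2)} .$$

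*Combining the two.* Write $\mathbf\Gamma=\xi\chi\chi^\top+\mathbf\Gamma'$, where $\xi\sim\mathcal N(0,1)$ is independent of $\mathbf\Gamma'$. By Jensen and Markov, $\|\mathbf M(\mathbf\Gamma')\|\le2B$ with probability at least $1/2$. Independently, $\xi\ge2B/(\gamma_0\lambda)$ with probability $N^{-O(1)}$.

When both events occur, $\|\mathbf M(\mathbf\Gamma)/\xi-\mathbf M_0\|\le\gamma_0\lambda$. A top eigenvector $h$ then has $h^\top\mathbf M_0h\ge(1-7\gamma_0)\lambda$, so
$$(2-12\gamma_0)\lambda\le\langle\mathbf M_0,hh^\top+\chi\chi^\top\rangle\le\lambda(1+|\langle h,\chi\rangle|).$$
This gives $|\langle h,\chi\rangle|\ge0.99$. Repetition gives the stated probability. ∎

**Lemma 10 (One round).** *Suppose the deflation constraints so far use vectors $\bar f_j$, indexed by $j\in F\subsetneq[n]$, where $\bar f_j$ is within $\eta/2$ of $\pm\chi_j$. With probability $1-\delta/(2n)$, there are $i\notin F$ and a sign $\varsigma$ such that Step 3 gives $\|\bar f-\varsigma\chi_i\|\le\eta/2$. Moreover, $\bar w$ and $\bar u=\tilde{\mathbb E}u$ satisfy*
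$$\|\bar w\|_1\le\kappa/\tau,\qquad \hat{\mathbb E}(\bar w^\top Y)^q\le1,\qquad |\bar u_i-\varsigma|\le K\sqrt r,\qquad \sum_{j\ne i}\bar u_j^q\le Kr. \tag{4}$$

*Proof.* Let $\theta^*=\max_{j\notin F}\theta_j$ and $\vartheta_j=\theta_j/\theta^*$. By (1), $r/\eta^2\le KG$, which we may take as small as needed.

*(a) True decoders are feasible.* For $j\notin F$, let $w$ be the $j$-th row of $(\mathbf A^*)^\dagger$ divided by $(1+2r)\sigma_j$. Then $Z=(X_j+e')/(1+2r)$ with $|e'|\le r$, so the base constraints hold. Lemma 7 gives $\|f-\chi_j\|\le Kr$. For $l\in F$ it follows that $|\langle f,\bar f_l\rangle|\le Kr+\eta/2\le\eta$. Thus $\pm w$ are both feasible. By Lemma 8 they have value at least $(1-Kr)\theta_j$.

*(b) Near-optimal solutions avoid $F$.* Let $\tilde{\mathbb E}$ be feasible for $\mathcal C$ with value at least $(1-Kr)\theta^*$. For $j\in F$ we have $|a_j|\preceq3\eta/2$. By (2),
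$$u_j^q\preceq b_j^2\preceq4\eta^2=\frac1{2R},\qquad\text{so}\qquad \vartheta_ju_j^{2q}\preceq\tfrac12u_j^q .$$
Put $S=\sum_{j\in F}\tilde{\mathbb E}u_j^q$ and $U=\sum_{j\notin F}\vartheta_j\tilde{\mathbb E}u_j^{2q}$. Lemma 8 gives $U+S/2\ge1-Kr$, while (2) gives $U\le1+Kr-S$. Hence $S\le Kr$ and
$$\sum_{j\notin F}\vartheta_j\tilde{\mathbb E}u_j^{2q}\ge1-Kr. \tag{5}$$

*(c) Some localized program is near-optimal.* By (a), the solution of Step 1 satisfies (5). Also,
$$u_j^{2q}\preceq b_j^4\preceq(1+r)^3a_j^4+(1+1/r)^3(a_j-b_j)^4,\qquad \sum_j(a_j-b_j)^4\preceq Kr^4 .$$
Therefore $\sum_{j\notin F}\vartheta_j\tilde{\mathbb E}a_j^4\ge1-Kr$. Since $\sum_j\tilde{\mathbb E}a_j^2\le1$ and $a_j^4\preceq a_j^2$, some $j\notin F$ satisfies
$$\vartheta_j\tilde{\mathbb E}a_j^4\ge(1-Kr)\,\tilde{\mathbb E}a_j^2>0 .$$
This forces $\vartheta_j\ge1-Kr$, and Lemma 9 applies to $\chi_j$. For the resulting $h$, one of the two decoders in (a) has $\langle f,h\rangle\ge0.98$. So the solution kept in Step 3 has value at least $(1-Kr)\theta^*$, and it too satisfies (5).

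*(d) The kept solution concentrates on one feature.* Now let $\tilde{\mathbb E}$ and $h$ be those kept in Step 3, and put $h_j=\langle h,\chi_j\rangle$. From $\|f-h\|^2\preceq0.04$ we get $|a_j-h_j|\preceq0.2$. Choose $i$ to maximize $|h_i|$. By the symmetry $(w,h)\mapsto(-w,-h)$, we may assume $h_i\ge0$ and take $\varsigma=1$.

For $j\ne i$ we have $|h_j|\le1/\sqrt2$. Hence $|b_j|\preceq0.92$ and $u_j^{2q}\preceq0.85u_j^q$. Put $S'=\sum_{j\ne i}\tilde{\mathbb E}u_j^q$. By (5) and (2),
$$1-Kr\le(1+Kr)\tilde{\mathbb E}u_i^q+0.85S',\qquad \tilde{\mathbb E}u_i^q\le1+Kr-S' .$$
So $S'\le Kr$ and $\tilde{\mathbb E}u_i^q\ge1-Kr$. In particular, $i\notin F$ by (b), and $\tilde{\mathbb E}a_i^2\ge1-Kr$ by (2).

Since $(1-a_i)(a_i+0.2)\succeq0$, we obtain $\tilde{\mathbb E}a_i\ge1-Kr$. Thus
$$\|\bar f-\chi_i\|^2\le\tilde{\mathbb E}\|f-\chi_i\|^2\le2-2\tilde{\mathbb E}a_i\le Kr\le\eta^2/4 .$$

By (2), each of $(u_i^k-b_i)^2$, $(b_i-a_i)^2$ and $(a_i-1)^2$ has pseudo-expectation at most $Kr$. For odd $k$, the inequality $(t-1)^2\le4(t^k-1)^2$ holds on $\mathbb R$. Hence $\tilde{\mathbb E}(u_i-1)^2\le Kr$. Linearity and Jensen's inequality now give (4). ∎

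### B.3 Analysis of the update

**Lemma 11 (Update).** *Assume (4). The column output in Step 5 is $\mathbf A^*v+\mathbf N_i$, where $v_i\ge0.9$ and $\|\mathbf N_i\|_\infty\le K\mu C_\nu$. For every $h\in[-1,1]^n$ with $h_i=0$,*
$$|h^\top v|\le K\mu^2\bar\rho\,\sqrt{1+C_1\|h\|_2^2/n}. \tag{6}$$
*Under (N2), $\|\mathbf N_i\|_\infty\le K\mu^2\bar\rho\,C_\nu$.*

*Proof.* In this proof $w=\bar w$ and $u=\bar u$ are real vectors, and $\|\cdot\|_q$ is the $L^q$ norm under $\hat{\mathbb E}$.

*The sign.* By symmetry and (S),
$$u_i^q+\mathbb E(Z_0-u_iX_i)^q\le\mathbb EZ_0^q\le1+Kr .$$
With (4) and (S), this gives $\|Z-\varsigma X_i\|_q\le Kr^{1/(2q)}\le0.01$.

Let $\xi=(x_i-\hat{\mathbb E}x_i)/\sigma_i$. Averaging over the second sample of the pair gives $\|z-\varsigma\xi\|_q\le0.01$. Also $\|\xi\|_q\ge\|X_i\|_q/2\ge0.49$. Non-negativity of $x_i$ gives $\xi\ge-2\mu\sqrt p\ge-0.01$. So $\|\xi_+\|_q\ge0.48$ and $\|\xi_-\|_q\le0.01$. Step 4 therefore negates $w$ exactly when $\varsigma=-1$, and from now on $\varsigma=1$.

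*Moments.* Put $\Lambda=(\mathbb EX_i^{2q+2})^{1/(q+2)}$ and $\omega_j=\mathrm{cum}_{2q+2}(X_j)$. Log-convexity and $\mathbb EX_i^q=1$ give $\Lambda^q\ge\mathbb EX_i^{2q}$. By Lemma 5,
$$\Lambda\ge1,\qquad \frac1{\tau\Lambda}\le2\mu,\qquad \omega_i\ge\tfrac12\Lambda^{q+2}. \tag{7}$$

We have $\mathbb EX_j^{2q+2}\le\sigma_j^{-q-2}$. Also, (1) gives $r^{1/q}\le1/\mu$ and $r^2\le\bar\rho\mu^{-q}$. Hence
$$\sum_{j\ne i}\frac{\sigma_j}{\tau}|u_j|^{2q+1}\,\mathbb EX_j^{2q+2}\le\tau^{-q-2}(Kr)^{2+1/q}\le K\mu\bar\rho\,\Lambda^{q+2}. \tag{8}$$

Rosenthal's inequality states that $\mathbb E|\sum V_j|^l\le K_l\big(\sum\mathbb E|V_j|^l+(\sum\mathbb EV_j^2)^{l/2}\big)$ for independent centered $V_j$ and $l\ge2$. With (8), it gives $\mathbb EZ_0^{2q+2}\le K\Lambda^{q+2}$. By (S), $|e|\le r$ and Hölder's inequality,
$$\hat{\mathbb E}|Z_0|^l+\hat{\mathbb E}|Z|^l\le K\Lambda^{l-q}\qquad(q\le l\le2q+2). \tag{9}$$

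*Decomposition.* The moment formula for cumulants gives $\widehat{\mathrm{cum}}(V,Z,\dots,Z)=\hat{\mathbb E}[VP]$ for every $V$. Here $P$ is a fixed combination of terms $Z^{l_0}\prod_{j\ge1}\hat{\mathbb E}Z^{l_j}$ of total order $2q+1$. Define $P_0$ from $Z_0$ in the same way.

Each term of $P$ is an average of a product of $2q+1$ factors, each equal to $Z$ or to an independent copy of $Z$. Replacing the factors one at a time, and using AM–GM and (9), gives
$$|P-P_0|\le Kr(Z_0^{2q}+\Lambda^q),\qquad \hat{\mathbb E}|P|\le K\Lambda^{q+1}. \tag{10}$$
The same replacement gives $|\widehat{\mathrm{cum}}_{2q+2}(Z)-\widehat{\mathrm{cum}}_{2q+2}(Z_0)|\le Kr\Lambda^{q+1}$. By (S), (4), (7) and (8), the denominator $\Delta$ in Step 5 therefore satisfies
$$0.99\,\tau\omega_i\le\Delta\le1.01\,\tau\omega_i .$$

The numerator equals $\mathbf A^*(\alpha+\beta)+\hat{\mathbb E}[\tilde\nu P]$, where
$$\alpha=\hat{\mathbb E}[\tilde xP_0],\qquad \beta=\hat{\mathbb E}[\tilde x(P-P_0)].$$
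Set $v=(\alpha+\beta)/\Delta$ and $\mathbf N_i=\hat{\mathbb E}[\tilde\nu P]/\Delta$.

*Bounding $\alpha$.* By (S), $\alpha_j$ is within $Krp^2/n^2$ of $\sigma_j\omega_ju_j^{2q+1}$. After division by $\Delta$, these sampling errors sum to at most $K\bar\rho$, because $\tau^2\ge p$. Using (8),
$$\alpha_i/\Delta\ge0.95,\qquad \sum_{j\ne i}|\alpha_j|/\Delta\le K\mu\bar\rho .$$

*Bounding $\beta$.* Take any $h\in[-1,1]^n$ and put
$$H=h^\top\tilde x,\qquad S=\sum_jh_j^2\tilde x_j^2,\qquad Q=\sum_ju_j^2X_j^2 .$$
Condition on the magnitudes $|\tilde x_j|$, so that only independent uniform signs remain. Cauchy–Schwarz and Khintchine's inequality give $\mathbb E[H^2Z_0^{2q}]\le K\,\mathbb E[SQ^q]$.

A monomial of $Q^q$ involves at most $q$ coordinates. These contribute at most $q$ to $S$, and the rest of $S$ is independent of the monomial. So
$$\mathbb E[SQ^q]\le(q+\mathbb EH^2)\,\mathbb EQ^q\le(q+\mathbb EH^2)\,\mathbb EZ_0^{2q}.$$
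By (10), Cauchy–Schwarz, (S) and (9), we get $|h^\top\beta|\le Kr\Lambda^q\sqrt{1+\mathbb EH^2}$. Moreover $\mathbb EH^2\le2C_1\|h\|_2^2/n$, and (7) gives
$$\frac{r\Lambda^q}{\Delta}\le\frac{K\bar\rho}{(\tau\Lambda)^2}\le K\mu^2\bar\rho. \tag{11}$$
This proves (6). Taking $h$ to be the $i$-th basis vector gives $v_i\ge0.95-K\mu^2\bar\rho\ge0.9$.

*Bounding $\mathbf N_i$.* By (10) and (7), $\|\mathbf N_i\|_\infty\le KC_\nu/(\tau\Lambda)\le K\mu C_\nu$.

Under (N2), expanding $P_0$ into monomials and applying Lemma 6 gives $\|\hat{\mathbb E}[\tilde\nu P_0]\|_\infty\le KrC_\nu$. By (9) and (10), $\|\hat{\mathbb E}[\tilde\nu(P-P_0)]\|_\infty\le Kr\Lambda^qC_\nu$. Now apply (11). ∎

### B.4 Putting things together

*Proof of Theorems 2 and 3.* Start with $F=\emptyset$. The conclusion of Lemma 10 restores its hypothesis for $F\cup\{i\}$, and its constants do not depend on the round. So with probability $1-\delta$, the event of Lemma 6 holds and the $n$ rounds find $n$ distinct indices.

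Order the columns by these indices and apply Lemma 11 to each. Taking sign vectors in (6) bounds $\|\mathbf E\|_1$, and taking unit vectors bounds $\|\mathbf E_i\|_2$. Since $C_1\le n$, replacing $\bar\rho$ by $\rho$ costs at most $\varepsilon$ in these bounds, and at most $\varepsilon C_\nu$ in the bound of Theorem 3.

Finally, $\mu\le p^{-1/2}$ gives $N\le K(n/p)^{O(k)}\varepsilon^{-2}\log(2m/\delta)$. Each round solves $N^{O(1)}\log(2n/\delta)$ semidefinite programs of size $m^{O(k)}$. ∎

## C Proof of the lower bound

We use two published results. Fix an even integer $J\ge2$.

**Fact 12** ([DKS18], as restated in [DKRS23, Section 1.1]). *For small $\pi>0$ there are $\sigma=\Theta_J(\pi^{1/J})$ and a distribution*
$$\mathcal D=\pi\,\mathcal N(1/\sigma,1)+(1-\pi)\,\mathcal D'$$
*whose first $J$ moments equal those of $\mathcal N(0,1)$. The density of $\mathcal D'$ is at most twice the standard Gaussian density.*

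For a unit vector $v\in\mathbb R^d$, let $\mathcal P_v$ be the law that equals $\mathcal D$ along $v$ and is an independent standard Gaussian on $v^\perp$.

**Fact 13** ([DKRS23, Section 3], with their $\lambda=1/5$ and $c=1/10$). *Let $\mathcal D$ be any distribution matching the first $J$ moments of $\mathcal N(0,1)$, and let $\phi:\mathbb R^d\to[-1,1]$. For large $d$, with probability $1-2^{-d^{\Omega(1)}}$ over a uniform unit vector $v$,*
$$|\mathbb E_{\mathcal P_v}\phi-\mathbb E_{\mathcal N(0,\mathbf I)}\phi|\le O_J(d^{-J/10}).$$

*Proof of Theorem 4.* We hide one feature behind Gaussian fluctuations of the others. An extra coordinate keeps the left inverse small, and the noise erases that coordinate.

Take $J=2\lfloor k/10\rfloor$, so that $k/10\le J\le k/5$. For a large even $d$, let $n=d^8+1$ and $\pi=d^{-4}$, and take $\sigma$ from Fact 12. Then $\sqrt\sigma\ln d\le n^{-1/k}$. Call a probability *negligible* if it is $d^{-\omega(1)}$.

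*Weights.* Let $x_0,b_1,\dots,b_{n-1}$ be independent Bernoulli$(\pi)$ variables. For $j\ge1$ let
$$x_j=b_j\big(\tfrac12+\sqrt\sigma\,\gamma_j\big),$$
where the $\gamma_j$ are independent standard Gaussians clipped to $[-\ln d,\ln d]$. Then (A2) holds with $C_1=\pi n$ and $c_2=\pi n/4$. Write $\bar x=(x_1,\dots,x_{n-1})$.

*Features.* Split $[n-1]$ into $d$ blocks of size $d^7$, and put $\beta^2=\sigma/(d^3+d^2)$. Row $a$ of $\mathbf\Phi\in\mathbb R^{d\times(n-1)}$ equals $\beta$ on half of block $a$, $-\beta$ on the other half, and zero elsewhere. For a unit vector $v\in\mathbb R^d$, define
$$\mathbf A^*x=\big(\sqrt d\,(\mathbf\Phi\bar x+x_0v),\ \ \bar x,\ \ v^\top\mathbf\Phi\bar x\big)\in\mathbb R^{n+d}.$$
Call the three parts $y^{(1)},y^{(2)},y^{(3)}$. Then $\bar x=y^{(2)}$ and $x_0=v^\top y^{(1)}/\sqrt d-y^{(3)}$, so (A1) holds with $\kappa=2$.

Draw $v$ uniformly. With probability $1-o(1)$ we have $\|v\|_\infty\le\ln d/\sqrt d$ and $\|v\|_1\ge0.7\sqrt d$. We use these two bounds below.

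*Noise.* Let $n_a$ count the nonzero $b_j$ in block $a$. Except with negligible probability, $|n_a-d^3|\le d^2$ for all $a$ and no clipping occurs. Given such a $b$, draw independent
$$t_a\sim\mathcal N(0,\ \sigma^2-\beta^2\sigma n_a).$$
These variances lie in $[0,2\sigma^2/d]$. Up to negligible total variation distance,
$$g=\big(\mathbf\Phi(\bar x-b/2)+t\big)/\sigma$$
is a standard Gaussian vector independent of $(b,x_0)$. Draw an independent $\xi\sim\mathcal D'$ and set
$$\nu=\Big(\sqrt d\,\big[t+\sigma(1-x_0)(\xi-v^\top g)v\big],\ \ b/2-\bar x,\ \ -v^\top\mathbf\Phi\bar x\Big).$$

We check that this noise is small, except with negligible probability.

- The first part has entries $O(\sigma\ln^2d)$, by Gaussian tail bounds.
- The second part has entries at most $\sqrt\sigma\ln d$, by clipping.
- The third part has mean zero and variance at most $\sigma$, and it is a sum of independent terms bounded by $\beta$. Bernstein's inequality bounds it by $\sqrt\sigma\ln d$.

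If the counts are out of range or $\|\nu\|_\infty>n^{-1/k}$, use $\nu=0$ instead. Then (N1) always holds. Up to negligible total variation distance,
$$y=\big(\sqrt d\,(\mathbf\Phi b/2+\sigma W),\ b/2,\ 0\big),\qquad W\sim\mathcal P_v\text{ independent of }b. \tag{12}$$

*Queries.* Averaging a query over $b$ in (12) gives a bounded function of $W$ that does not depend on $v$. Let the oracle answer as if $W\sim\mathcal N(0,\mathbf I)$, whenever that answer is valid.

We have $d^{-J/10}=O(n^{-k/800})$. By Fact 13, each such answer is within tolerance $n^{-k/1000}$, except with probability $2^{-d^{\Omega(1)}}$ over $v$. Suppose the algorithm makes at most $2^{n^{c}}$ queries, for a small enough $c>0$. A union bound shows that, with probability $1-o(1)$, its output equals a matrix chosen independently of $v$.

*Recovery reveals $v$.* Suppose the algorithm succeeds. Let $\hat v$ be the first part of its column for feature $0$, divided by $\sqrt d$. Since $\|\mathbf\Phi\|_1=\beta$,
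$$\|\hat v-\mathbf\Sigma_{00}v\|_1\le\beta\sqrt{C_1}+0.1\sqrt d=(0.1+o(1))\sqrt d .$$
Consequently,
$$\langle\operatorname{sign}(\hat v),v\rangle\ge\|v\|_1-\frac{2}{0.9}\|\hat v-\mathbf\Sigma_{00}v\|_1\ge0.4\sqrt d .$$
For a sign vector independent of $v$, this event has probability $e^{-\Omega(d)}$. A union bound over the $n$ output columns shows that the algorithm succeeds with probability $o(1)$, on average over $v$. This contradicts success with probability $1/2$ on every instance. ∎
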